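# An invertible connection relation for parametric level statistics at every Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite random spectra whose resolvent trace obeys an exponential moment bound. For every Dyson index $\beta>0$, their statistics before and after a Gaussian perturbation of fixed microscopic strength are linked by a series that converges uniformly in the matrix size and holds in both directions. The limiting law of the resolvent trace at any one strength therefore determines it at all others, including zero. We verify the bound for invariant ensembles whose potential is bounded near the observation point and whose unfolded, smoothed mean density stays bounded. For such potentials we identify the border between soft and strong confinement through polynomial approximation in $L^\beta$. Under soft confinement, any thermodynamic limit of the perturbed spectrum determines the potential up to an additive constant.

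---

The response of a spectrum to an external parameter is a basic probe of disordered and chaotic systems [1]. Its standard random matrix model is ${\bf H}_\phi={\bf H}_0+\phi{\bf H}_1$ with a Gaussian ${\bf H}_1$. The levels of ${\bf H}_\phi$ follow Dyson's Brownian motion [2], which drives them towards Wigner–Dyson statistics. When $\phi$ is of the order of the mean level spacing, one expects a nontrivial relation between the statistics of ${\bf H}_\phi$ and those of ${\bf H}_0$. It has been approached in two ways.

(i) For unitary invariant ${\bf H}_0$, Kanzieper [3] expressed the parametric density correlator as a double integral transform of the unperturbed two-point kernel; see also Refs. [4,5]. He concluded that under strong confinement static universality passes to parametric statistics, provided a certain factor built from the potential is universal. Under soft confinement he expected no universality. At $\beta=2$, the two kinds of confinement are associated with determinate and indeterminate moment problems [6,7].

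(ii) One can instead construct the Brownian motion of infinitely many levels [8]. Assiotis and Li [9] prove convergence of the finite systems under essentially optimal conditions on the initial data at $\beta=2$, and under regularity conditions on the initial gaps for $\beta\ge1$.

Both approaches lead from ${\bf H}_0$ to ${\bf H}_\phi$. In this Letter we ask whether one can come back. For a matrix of fixed size this is a Gaussian deconvolution. That observation gives no control in the thermodynamic limit, where infinitely many levels receive noise and almost all of the spectrum leaves the field of view. Our study adds three things. (i) It gives a connection relation for every $\beta>0$ that needs no invariance of ${\bf H}_0$. (ii) It shows that the relation remains invertible in the limit, which to our knowledge is new even at $\beta=2$. (iii) It characterizes soft confinement for every $\beta$ and proves the expected non-universality in its strongest form.

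We first set up the problem and state the results. For each $N$, let $x_j(0)$ be finitely many random real points, and let $c_N$ be a real number. The points evolve according to

$$dx_j=dB_j+\frac\beta2\Big(\sum_{i\ne j}\frac1{x_j-x_i}+c_N\Big)dt, \tag{1}$$

with independent Brownian motions $B_j$. For every $\beta>0$ this equation has a unique ordered strong solution, and its drift is integrable in time [10]. We write $L$ for its generator.

For $\beta=1,2,4$, take $x_j(0)=\rho_N(E_j-E)$ to be the levels of any ${\bf H}_0$, unfolded around an energy $E$. Let ${\bf H}_1$ be independent, with density proportional to $e^{-{\rm Tr}\,{\bf H}_1^2}$ and Kramers pairs counted once. Then the $x_j(t)$ are distributed as the unfolded levels of ${\bf H}_\phi$ at $t=(\phi\rho_N)^2/2$, shifted by $\beta c_Nt/2$. The constant $c_N$ thus allows a moving frame.

We describe the spectrum by

$$\xi_{N,t}=\sum_j\delta_{x_j(t)},\qquad s_{N,t}(z)=\sum_j\frac1{x_j(t)-z}-c_N\quad({\rm Im}\,z>0). \tag{2}$$

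Measures carry the vague topology, and functions that of locally uniform convergence. Let $\mathcal H$ be the closure of the set of all functions of the form (2). Each $s\in\mathcal H$ has a Nevanlinna representation

$$s(z)=\gamma+bz+\int\Big(\frac1{x-z}-\frac x{1+x^2}\Big)d\xi(x), \tag{3}$$

where $\gamma={\rm Re}\,s(i)$, $b\ge0$, and the counting measure $\xi$ depends continuously on $s$. Put $\Lambda_R(s)=R\,|s(iR)|$. We call the sequence of spectra *tempered* if, for some $\kappa>0$,

$$\omega(R):=\sup_N\log\mathbb E\,e^{\kappa\Lambda_R(s_{N,0})}=o(R^2)\qquad(R\to\infty). \tag{4}$$

We call it *drift-free* if, for every limit point $s$ of $s_{N,0}$ in law, $s(iR)$ converges in probability to a finite, purely imaginary limit as $R\to\infty$. Both conditions concern the unperturbed spectrum only. For orientation, $\Lambda_R$ is of order $R$ in the bulk and $R^{3/2}$ at a soft edge.

Linear statistics are written as

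$$\langle s,f\rangle=\sum_jf(x_j)-c_N\lim_{x\to\infty}xf(x).$$

For $\sigma\ge1$, let $\mathcal T_\sigma$ consist of the functions

$$e^{-x^2/\sigma^2+ipx}\quad(p\in\mathbb R)\qquad\text{and}\qquad\frac{1-e^{-x^2/\sigma^2}}x. \tag{5}$$

Since $p$ is unrestricted, these functions resolve individual levels however large $\sigma$ is.

**Theorem 1 (connection relation).** *Let $\beta>0$ and let the sequence be tempered.*

*(a) For all $m\ge1$ and $T>0$ there is $\sigma_0$ with the following property. If $\sigma\ge\sigma_0$ and $F(s)$ is a product of at most $m$ factors $\langle s,f\rangle$ with $f\in\mathcal T_\sigma$, then*

$$\mathbb E\,F(s_{N,t'})=\sum_{n=0}^\infty\frac{(t'-t)^n}{n!}\,\mathbb E\,(L^nF)(s_{N,t}) \tag{6}$$

*for all $t,t'\in[0,T]$, in either order. The $n$th term is $O(2^{-n})$ uniformly in $N,t,t'$. Each $L^nF$ is a continuous function on $\mathcal H$ that does not depend on $N$ or $c_N$.*

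*(b) If $s_{N,t}$ converges in law for one $t\ge0$, then $(s_{N,0},s_{N,t'})$ converges in law for every $t'\ge0$, and Eq. (6) holds in the limit. The limiting law of the pair is determined by $\beta$, $t$, $t'$ and the limiting law of $s_{N,t}$.*

*(c) For tempered drift-free sequences, the convergence and uniqueness statements in (b) hold with the point processes $\xi$ in place of $s$.*

Condition (4) is easy to check for independent identically distributed levels and for determinantal spectra with a Hermitian kernel. Both satisfy $\log\mathbb E\,e^{\sum f(x_j)}\le\mathbb E\sum(e^{f(x_j)}-1)$. Take for $f$ plus or minus the real or imaginary part of $R/(x-iR)$, and use $e^f-1\le f+f^2$ and $f^2\le{\rm Im}\,R/(x-iR)$. Then (4) follows from the one-point bound $\sup_N|\mathbb E\,s_{N,0}(iR)|=o(R)$.

Our main application concerns the invariant ensembles, whose levels have joint density

$$Z_N^{-1}\prod_{i<j}|E_i-E_j|^\beta\prod_{j=1}^Ne^{-v(E_j)}. \tag{7}$$

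Throughout, $v:\mathbb R\to(-\infty,\infty]$ is measurable, $e^{-v}$ has all moments finite, and $v$ is bounded in a neighborhood of some point $E$. No smoothness is assumed. We take $c_N=0$.

**Theorem 2.** *Let $\beta>0$, $\rho_N\ge1$ and $x_j(0)=\rho_N(E_j-E)$. Put $S=\sum_j(1+x_j(0)^2)^{-1}$. If $\sup_N\mathbb E\,S<\infty$, the sequence is tempered and drift-free. This hypothesis holds automatically if $\xi_{N,0}$ converges in law to a process that almost surely has no point at the origin.*

Consider first Wigner–Dyson statistics. Let ${\rm Sine}_\beta$ denote the bulk limit of the Gaussian ensemble [11], normalized to unit density.

**Corollary.** *For a tempered drift-free sequence, $\xi_{N,t}\to{\rm Sine}_\beta$ holds for one $t\ge0$ if and only if it holds for all $t\ge0$. In that case $(\xi_{N,0},\xi_{N,t})$ has the same limit as in the Gaussian ensemble.*

Within this class, a perturbation of finite microscopic strength never creates Wigner–Dyson statistics. For the ensembles (7), convergence to ${\rm Sine}_\beta$ at $E$ implies parametric universality with no further condition on the potential.

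Consider next soft confinement. We call $v$ *soft*, for the given $\beta$, if for every compact $\mathcal K\subset\mathbb C$ there is $C_{\mathcal K}$ such that

$$\sup_{\mathcal K}|Q|^\beta\le C_{\mathcal K}\int|Q(x)|^\beta e^{-v(x)}dx\qquad\text{for all polynomials }Q. \tag{8}$$

At $\beta=2$ this is indeterminacy of the moment problem [12]. We show below that $\int v^+(x)(1+x^2)^{-1}dx<\infty$ implies softness for every $\beta$. This covers $|x|^a$ with $0<a<1$ and the log-squared potentials. If $v(x)\ge c|x|-C$ with $c>0$, polynomials are dense in $L^\beta(e^{-v}dx)$, and (8) fails.

**Theorem 3.** *Let $\beta>0$ and consider the ensemble (7) without unfolding, so that $x_j(0)=E_j$.*

*(a) If $v$ is soft, then $0<\inf_N\mathbb E\,S\le\sup_N\mathbb E\,S<\infty$. Otherwise $S\to\infty$ in probability.*

*(b) If $v$ is soft, the pairs $(\xi_{N,0},\xi_{N,t})$ are tight for every $t\ge0$. They converge in law if $\beta=2$, or if $e^{-v}$ vanishes on a half-line.*

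*(c) Let $v$ and $\tilde v$ be soft, and fix any $t\ge0$. If the corresponding sequences $\xi_{N,t}$ and $\tilde\xi_{N,t}$ have a common limit point in law, then $e^{-\tilde v}$ is almost everywhere a constant multiple of $e^{-v}$.*

We now give the proofs. The letters $C,c$ denote positive constants independent of $N$.

The idea behind Theorem 1 is to estimate the $n$th time derivative at distance $R\sim\sqrt n$ from the real axis. Fix $R>0$, write $\Lambda=\Lambda_R$, and put

$$u=\frac{x+iR}{x-iR},\qquad e_k=u^k-1,\qquad q_k=\langle s,e_k\rangle\quad(k\in\mathbb Z).$$

Then $q_0=0$, $q_{-k}=\bar q_k$ and $q_1=2iR\,s(iR)$. For $k\ge1$, $q_k$ is a fixed linear combination of $s(iR),\dots,s^{(k-1)}(iR)$, so it is continuous on $\mathcal H$. Since $|u|=1$, we have $\sum_j|u_j-1|^2=-2\,{\rm Re}\,q_1\le4\Lambda$. Also $|u^k-1-k(u-1)|\le\frac12k(k-1)|u-1|^2$ for $k\ge1$. Hence

$$|q_k|\le2k^2\Lambda. \tag{9}$$

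Write $g[x,y]=(g(x)-g(y))/(x-y)$. Symmetrizing the interaction in (1) gives

$$Lq_k=\frac\beta4\big\langle s\otimes s,\,e_k'[x,y]\big\rangle+\frac{2-\beta}4\langle s,e_k''\rangle,\qquad \nabla q_k\cdot\nabla q_l=\langle s,e_k'e_l'\rangle. \tag{10}$$

The drift $c_N$ is included here, because $\lim_{y\to\infty}y\,e_k'[x,y]=-e_k'(x)$ and $e_k'=O(x^{-2})$. Direct computation gives

$$e_k'=\frac{ik}{2R}(e_{k+1}-2e_k+e_{k-1}),\qquad e_k'e_l'=-\frac{kl}{4R^2}\,u^{k+l-2}(u-1)^4, \tag{11}$$

$$e_l[x,y]=\frac i{2R}\sum_{j=1}^l(e_j-e_{j-1})(x)\,(e_{l+1-j}-e_{l-j})(y)\qquad(l\ge1). \tag{12}$$

Complex conjugation covers $l\le-1$. Thus $L$ acts on polynomials in the $q_k$ by rules that involve neither $N$ nor $c_N$. They are analogous to the power-sum form of the Calogero–Sutherland operator [13]. Call $K=\sum|k_i|$ the *weight* of the monomial $q_{k_1}\cdots q_{k_m}$. Each application of $L$ raises the weight by at most two.

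**Lemma 1.** *For a tempered sequence and $T>0$, there is $C$ such that $\mathbb E\,e^{\kappa\Lambda_R(s_{N,t})/16}\le Ce^{\omega(R)}$ for all $N$, $R\ge1$ and $t\le T$.*

*Proof.* The inequality $|s'(z)|\le{\rm Im}\,s(z)/{\rm Im}\,z$ shows that $\Lambda_R$ is nondecreasing and $\Lambda_R/R^2$ is nonincreasing in $R$. By (9)–(12),

$$|Lq_1|\le\frac{C(\Lambda+\Lambda^2)}{R^2},\qquad|\nabla q_1|^2\le\frac{4\Lambda}{R^2}. \tag{13}$$

Given $\lambda\ge1$, put $R'=\max(R,\sqrt{\lambda/\varepsilon})$, with $\varepsilon=\varepsilon(T,\beta)$ small. Consider $q_1/2$ at radius $R'$, stopped when its modulus $\Lambda_{R'}$ reaches $\lambda$. By (13), its total drift on $[0,T]$ is at most $\lambda/2$, and its martingale part has quadratic variation at most one. Therefore

$$\mathbb P\Big(\sup_{t\le T}\Lambda_R(s_{N,t})>\lambda\Big)\le\mathbb P\big(\Lambda_{R'}(s_{N,0})>\lambda/4\big)+4e^{-\lambda^2/64}.$$

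The first term on the right is at most $e^{\omega(R')-\kappa\lambda/4}$. By (4), $\omega(R')\le\omega(R)+\kappa\lambda/8+C$. Integrating the tail proves the lemma. ∎

**Lemma 2.** *Let $q$ be a monomial with at most $m$ factors and weight $K$. For $n\ge1$,*

$$|L^nq|\le[C(1+\Lambda)]^m\Big(1+\frac Kn\Big)^{5n+4m}\Big[\frac{Cn(n+\Lambda)}{R^2}\Big]^n, \tag{14}$$

*where $C$ depends only on $\beta$.*

*Proof.* We use a variant of the classical majorant with coefficients $k^{-2}$ [14]. At a given configuration, define the numbers

$$\eta=\frac n{n+K},\qquad A=10(1+\Lambda)\eta^{-4},\qquad a_k=e^{\eta|k|}\Big(1+\frac A{k^2}\Big)\quad(k\ne0).$$

By (9) and $k^4e^{-\eta|k|}\le5\eta^{-4}$, we have $|q_k|\le a_k$. For nonzero indices, and with absolute constants,

$$a_j\le Ca_k\ \ (|j-k|\le2),\qquad\sum_{j=1}^la_ja_{l+1-j}\le C(l+A)a_l,\qquad a_j\le Ca_ka_l\ \ (|j-k-l|\le2). \tag{15}$$

The first bound is immediate. The sum in the second is at most $Ce^{\eta l}(l+A+A^2/l^2)$.

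For the third, assume $|k|\ge|l|$. If $kl>0$ or $|l|\le|k|/2$, then $c|k|\le|j|\le|k|+|l|+2$, which suffices. In the remaining case,

$$a_ka_l\ge e^{\eta|k+l|}\,\frac{e^{2\eta|l|}A^2}{4l^4}\ge c\,e^{\eta|k+l|}A^2\eta^4\ge c\,e^{\eta|k+l|}A\ge c\,a_j.$$

For a formal polynomial $\Phi$ in the $q_k$, define $\|\Phi\|$ by replacing each coefficient by its modulus and each $q_k$ by $a_k$. Then $|\Phi|\le\|\Phi\|$ at the given configuration. Equations (10)–(12) and (15) give

$$\|Lq_k\|\le C|k|(|k|+A)R^{-2}a_k,\qquad\|\nabla q_k\cdot\nabla q_l\|\le C|kl|R^{-2}a_ka_l.$$

By the product rule, $\|L\Phi\|\le CK'(K'+A)R^{-2}\|\Phi\|$ whenever all monomials of $\Phi$ have weight at most $K'$. Apply this $n$ times with $K'=K+2n$. The bounds

$$K'\le2n/\eta,\qquad K'+A\le12(n+\Lambda)\eta^{-4},\qquad\|q\|\le e^n(1+A)^m$$

then yield (14). ∎

**Lemma 3.** *Let $F$ be a product of at most $m$ factors $\langle s,f\rangle$ with $f\in\mathcal T_\sigma$. Each $L^nF$ extends continuously to $\mathcal H$ and is bounded by a polynomial in $|s(i)|$. For $n\ge m$ and $R=\sigma\sqrt n$,*

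$$|L^nF|\le C_F(1+\Lambda_R)^m\Big[\frac{C_m(n+\Lambda_R)}{\sigma^2}\Big]^n, \tag{16}$$

*where $C_m$ depends only on $m$ and $\beta$.*

*Proof.* Put $u=e^{i\theta}$, so that $x=R\cot(\theta/2)$. For $f\in\mathcal T_\sigma$, the function $g(\theta)=f(x)$ is smooth and periodic, with $g(0)=0$. Thus $f=\sum_k\hat g_ke_k$ and $\langle s,f\rangle=\sum_k\hat g_kq_k$, with rapidly decreasing Fourier coefficients.

We may expand $F$ in monomials and apply $L^n$ term by term. By (9) and (14), the resulting series converges uniformly where $\Lambda_R$ is bounded. This proves the first assertion. The extension is independent of $R$, because configurations of distinct points are dense in $\mathcal H$.

Now let $R=\sigma\sqrt n$. The Gaussian functions in (5) are bounded by $C_fe^{2|x|^2/\sigma^2}$ on $\mathbb C$, and by $C_fe^{-|x|^2/(4\sigma^2)}$ in the sectors $|\arg(\pm x)|\le\pi/8$. On the complex disc of radius $|\theta|/10$ around a real $\theta$, this gives

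$$|g|\le C_fe^{-n/(4\theta^2)}\quad(0<|\theta|\le\tfrac12),\qquad|g|\le C_fe^{Cn}\quad(\tfrac12\le|\theta|\le\pi).$$

Cauchy's estimate yields $\sup|g^{(r)}|\le C_fC^nn^r$ for $0\le r\le11n$, with $C$ absolute. The last function in (5) obeys the same estimate. Indeed, it has the same global bound, and near $\theta=0$ it equals the analytic function $\tan(\theta/2)/R$ plus a term with the sector bound.

Taking $r=0$ and $r=5n+4m+2$, we obtain

$$\sum_k|\hat g_k|(1+|k|/n)^{5n+4m}\le C_fC^n.$$

Since $1+K/n\le\prod_i(1+|k_i|/n)$, summing (14) gives (16). ∎

*Proof of Theorem 1.* (a) Condition on the initial configuration. The number of levels is then fixed, so the monomials and their gradients are bounded. By Itô's formula and the expansion in Lemma 3, the $n$th time derivative of the conditional mean of $F$ is the conditional mean of $L^nF$.

In (16), use $y^n\le n!\,a^{-n}e^{ay}$ with $y=n+\Lambda_R$ and $a=\kappa/32$. Lemma 1 then gives

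$$\sup_N\ \sup_{t\le T}\ \frac{\mathbb E|L^nF(s_{N,t})|}{n!}\le C\Big(\frac{C'}{\sigma^2}\Big)^ne^{\omega(\sigma\sqrt n)},$$

where $C'$ depends only on $m,\beta,\kappa$. For fixed $\sigma$, the last exponent is $o(n)$. If $\sigma^2\ge4C'T$, the terms of (6) and its Taylor remainders are therefore $O(2^{-n})$. When $t=0$, the same argument allows any bounded factor $G(s_{N,0})$ inside the expectations on both sides of (6).

(b) The sets $\{|s(i)|\le C\}$ are compact in $\mathcal H$. By Lemma 1, the functions $s_{N,t}$ are tight at each time, and $|s_{N,t}(i)|$ has a uniform exponential moment. Every limit point has $b=0$ in (3), because $\Lambda_R\ge bR^2$.

Lemma 3 and part (a) allow passage to the limit in (6) term by term. The limiting law at time $t$ thus determines $\mathbb E\,F(s)$ for every limit point $s$ at time $t'$.

These expectations determine the law of $s$. To see this, fix $m$ and a large $\sigma$, and let $f_*$ be the last function in (5). Then

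$$Y=\langle s,f_*\rangle=\gamma+\int\Big(f_*(x)-\frac x{1+x^2}\Big)d\xi(x),$$

where the integrand is bounded and $O(|x|^{-3})$. For $k+l\le m$, we know the Fourier transform of the signed measure $e^{-|{\bf x}|^2/\sigma^2}\,\mathbb E[Y^k\xi^{\otimes l}]$ on $\mathbb R^l$. Hence we know $\mathbb E[Y^k\xi^{\otimes l}]$ itself.

This gives all mixed moments, up to order $m$, of $\gamma$ and the variables $\int g\,d\xi$ with $|g|\le C/(1+x^2)$. Here $m$ is arbitrary. All these variables are bounded by multiples of $|s(i)|$, so they have exponential moments and their joint law is determined. By (3), so is the law of $s$.

In particular, $s_{N,0}$ converges to a determined limit. Repeating the argument from time zero, with a bounded continuous weight $G(s_{N,0})\ge0$, determines the joint limit.

(c) Pass to a subsequence on which $(s_{N,0},s_{N,t})$ converges. By (13), as long as $|s(iR)|\le K$, the drift of $s(iR)$ is $O_K(R^{-1})$ and its quadratic variation grows at rate $O_K(R^{-3})$. Its change up to time $t$ therefore tends to zero in probability as $N\to\infty$ and then $R\to\infty$.

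Thus ${\rm Re}\,s(iR)\to0$ in probability for every limit point at every time. By (3),

$$\gamma=\lim_{R\to\infty}\int\Big(\frac x{1+x^2}-\frac x{R^2+x^2}\Big)d\xi(x)$$

in probability. The law of $\xi$ determines that of $s$, and (c) follows from (b). ∎

We pass to the invariant ensembles. The unfolded levels have the law (7) with the weight $w(x)=e^{-v(E+x/\rho_N)}$. There is $\delta\in(0,1]$ such that, uniformly in $N$,

$$w\ge c\ \text{ on }[-\delta,\delta],\qquad\int\frac{w(x)}{1+x^2}dx\le C.$$

Put $P(z)=\prod_j(z-x_j)$, so that $s=-P'/P$. Let $\ell_j(z)=P(z)/[(z-x_j)P'(x_j)]$ be the Lagrange polynomials, and let $\mathcal N(r)=\xi([-r,r])$.

Moving the level $x_j$ to $y$ multiplies the Vandermonde factor by $|\ell_j(y)|^\beta$. Exchanging the integration variables $x_j$ and $y$ therefore gives, for nonnegative $h$ and $\chi$,

$$\mathbb E\sum_j\chi(\xi-\delta_{x_j})\,h(x_j)\int\frac{|\ell_j(y)|^\beta w(y)}{1+y^2}dy=\mathbb E\sum_j\frac{\chi(\xi-\delta_{x_j})}{1+x_j^2}\int hw\,dx. \tag{17}$$

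This is a positive-temperature form of the classical bound on Lagrange polynomials at Fekete points. The next lemma, which is deterministic, turns it into a lower bound on $P$.

**Lemma 4.** *Let the levels be distinct, let $h(x)\ge(1+|x|)^{-2}$, and define $B\ge0$ by*

$$e^{\beta B}=1+\frac1\delta\int_{-\delta}^\delta W(y)\,dy,\qquad W(y)=\sum_jh(x_j)|\ell_j(y)|^\beta.$$

*With $\alpha=1+2/\beta$ and $C=C(\delta,\beta)$,*

$$(1+|x_j|)\,|P'(x_j)|\ge|P(i)|\,e^{-B-CS}\,h(x_j)^{1/\beta}, \tag{18}$$

$$U(z):=\log\Big|\frac{P(z)}{P(i)}\Big|+\alpha\log|z+i|+B+C(1+S)\ge0\qquad({\rm Im}\,z\ge1). \tag{19}$$

*Proof.* Choose $I=[0,\delta]$ or $I=[-\delta,0]$ so that $y\,{\rm Re}\,s(i)\le0$ on $I$. The average over $y\in I$ of

$$\log\Big|\frac{y-x}{i-x}\Big|+\frac{xy}{1+x^2}$$

is at least $-C/(1+x^2)$. Hence $\log|P(y)/P(i)|$ has average at least $-CS$. By Jensen's inequality, $\log(1+W)$ has average at most $\beta B$. So some $y_0\in I$ satisfies

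$$|P(y_0)|\,(1+W(y_0))^{-1/\beta}\ge p_0:=|P(i)|\,e^{-B-CS}.$$

Put $\tilde P(z)=(z-y_0)P(z)$. Then

$$|\tilde P'(x_j)|=|P(y_0)|/|\ell_j(y_0)|\ge p_0\,h(x_j)^{1/\beta},$$

which gives (18). Moreover, every zero $a$ of $\tilde P$, including $y_0$, satisfies $|\tilde P'(a)|\ge p_0(2+|a-y_0|)^{-2/\beta}$.

Let $x=(1-\theta)a+\theta a'$ lie between consecutive zeros $a<a'$ of $\tilde P$. The function $\log|\tilde P(x)/((x-a)(x-a'))|$ is concave on $[a,a']$. Also $|x+i-a|\,|x+i-a'|\ge(a'-a)/2$. Therefore

$$|\tilde P(x+i)|\ge\tfrac12|\tilde P'(a)|^{1-\theta}|\tilde P'(a')|^\theta\ge\tfrac12\,p_0\,(2+|x-y_0|)^{-2/\beta}.$$

The last step uses that $a$ and $a'$ lie on one side of $y_0$, where $\log(2+|x-y_0|)$ is concave. If $x$ lies beyond an extreme zero $a$, the same bound follows from $|\tilde P(x+i)|\ge|\tilde P'(a)|$. Since $|\tilde P(x+iy)|$ increases with $y$, we obtain (19). ∎

The function $U$ is nonnegative and harmonic on ${\rm Im}\,z>1$, and $\log|P(2i)/P(i)|\le3S/2$. The gradient estimate and Harnack's inequality give, for $R\ge2$,

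$$\Lambda_R\le2U(iR)+\alpha,\qquad U(iR)\le R\,U(2i)\le CR\,(1+B+S). \tag{20}$$

For $r\ge1$, each level in $[-r,r]$ contributes at least $\frac12\log2$ to $\log|P(i+2ir)/P(i)|$. The other levels contribute nonnegative amounts. Consequently

$$\mathcal N(r)\le Cr\,(1+B+S)\qquad(r\ge1). \tag{21}$$

To obtain good tails from (21), we compare two copies of the ensemble. The argument adapts Sheffield's cluster swapping [15] to the logarithmic interaction.

**Lemma 5.** *Let $X,Y$ be independent samples with the same $N$ and the same weight. For $r>0$ and positive integers $m,M$,*

$$\mathbb P\big(\mathcal N_X(r)-\mathcal N_Y(3r)\ge2m,\ \ \mathcal N_X(3r)+\mathcal N_Y(3r)\le M\big)\le(M+1)(3/4)^{\beta m^2}. \tag{22}$$

*Proof.* Condition on the union $z_1<\dots<z_{2N}$ of the two samples. Set $\epsilon_a=1$ for points of $X$ and $\epsilon_a=-1$ for points of $Y$. Subject to $\sum\epsilon_a=0$, these signs have weight

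$$\exp\Big(\frac\beta2\sum_{a<a'}\epsilon_a\epsilon_{a'}\log|z_a-z_{a'}|\Big).$$

Put $D(x)=\sum_{z_a\le x}\epsilon_a$. Fix an integer $k$ and condition also on the function $|D-k|$. Call a maximal interval on which $D\ne k$ an *excursion*. Each $z_a$ lies in the closure of exactly one excursion.

The remaining freedom is the sign $\tau_e$ of $D-k$ on each bounded excursion $e$. Unbounded excursions, if any, have the sign of $-k$. Interactions within an excursion do not depend on its sign. Integrating by parts in the other interactions turns the weight into

$$\exp\Big(\frac\beta2\sum_{e<e'}J_{ee'}\tau_e\tau_{e'}\Big),\qquad J_{ee'}=\int_e\int_{e'}\frac{|D(x)-k|\,|D(y)-k|}{(x-y)^2}\,dy\,dx.$$

The constant interaction of two unbounded excursions is omitted. There are no boundary terms, because bounded excursions have total charge zero.

This is an Ising ferromagnet whose frozen spins agree. By Griffiths' first inequality [16], $\tau_e\tau_{e'}$ has nonnegative mean when the bond $ee'$ is deleted. Restoring that bond shows that $\tau_e\ne\tau_{e'}$ has conditional probability at most $e^{-\beta J_{ee'}}$.

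Let $I_-=[-3r,-r]$ and $I_+=[r,3r]$. Let $V_k$ be the event that $|D-k|\ge m$ on $I_-\cup I_+$, that $D=k$ somewhere in $[-r,r]$, and that $[-3r,3r]$ contains at most $M$ of the $z_a$. This event is determined by the conditioning. On $V_k$, the intervals $I_\pm$ lie in different excursions $e_\pm$, and

$$J_{e_-e_+}\ge m^2\int_{I_-}\int_{I_+}\frac{dy\,dx}{(x-y)^2}=m^2\log\frac43.$$

The event in (22) implies $V_k$ and $\tau_{e_-}\ne\tau_{e_+}$ for $k=m+\max_{I_-}D$. At most $M+1$ of the events $V_k$ can occur together. Summing over $k$ proves (22). ∎

*Proof of Theorem 2.* Take $h=(1+|x|)^{-2}$ and $\chi=1$ in (17). This gives $\mathbb E\,e^{\beta B}\le C$. By (21), there is $K_0\ge1$ such that, with probability at least $1/2$, we have $\mathcal N(r)\le K_0r$ for all $r\ge1$.

Suppose that $Y$ has this property and that $\mathcal N_X(r)\ge\lambda\ge6K_0r$ for a given $r\ge1$. Choose an integer $j\ge0$ maximizing $3^{-j}\mathcal N_X(3^jr)$, and put $a=\mathcal N_X(3^jr)$. Then

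$$a\ge3^j\lambda,\qquad\mathcal N_X(3^{j+1}r)\le3a,\qquad\mathcal N_Y(3^{j+1}r)\le a/2.$$

Apply (22) at radius $3^jr$, with $m=\lfloor a/4\rfloor$ and $M=4a$. Summing over $j$ and $a$, and using the independence of $X$ and $Y$, gives

$$\mathbb P(\mathcal N(r)\ge\lambda)\le Ce^{-c\lambda^2}\qquad(\lambda\ge6K_0r).$$

Thus $\mathcal N(r)$ is at most $6K_0r$ plus a variable of uniformly bounded sub-Gaussian norm. For $R\ge2$,

$$S\le C\sum_{j\ge0}4^{-j}\mathcal N(2^j),\qquad\log\Big|\frac{P(iR)}{P(i)}\Big|\le\mathcal N(R)\log R+C\sum_{j\ge1}4^{-j}\mathcal N(2^jR).$$

Insert these bounds in the first inequality of (20). Hölder's inequality gives $\omega(R)=O(R\log R)$ for small $\kappa$, so the sequence is tempered.

The variables $B+CS$ are tight, and $P(z)/P(i)=\exp(-\int_i^zs)$. Hence (19) holds for every limit point, with a finite random constant in place of $B+C(1+S)$. By the Poisson representation, the gradient of a nonnegative harmonic function on ${\rm Im}\,z>1$ tends along the imaginary axis to $(0,\tau)$ for some finite $\tau$. So $s(iR)\to i\tau$, and the sequence is drift-free.

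For the last assertion, suppose that $\mathbb E\,S\to\infty$ along a subsequence. Choose $\rho_N'>\rho_N$ so that the corresponding statistic $S'$ has mean one. Since $S\le(\rho'_N/\rho_N)^2S'$, we have $\rho_N'/\rho_N\to\infty$. The levels unfolded by $\rho_N'$ therefore converge to the empty configuration. But that sequence is tempered, so its limit points have $b=0$ and $\mathbb E\,{\rm Im}\,s(i)=1$. This contradicts (3). ∎

*Proof of the Corollary.* The Gaussian ensemble $v(x)=x^2$, unfolded at $E=0$, converges to ${\rm Sine}_\beta$ [11]. By Theorem 2 it is tempered and drift-free. Its law at time $t$ is its initial law dilated by $(1+2t/\rho_N^2)^{1/2}\to1$. It therefore converges to ${\rm Sine}_\beta$ at every time. Compare the given sequence with it by Theorem 1(c). ∎

*Proof of Theorem 3.* A fixed translation changes $S$ by a bounded factor and preserves softness, temperedness and the drift-free property. In (a) and (b) we may thus assume $E=0$, and we write $w=e^{-v}$.

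We first show that (8) is unaffected when $w$ is multiplied by a power of $1+|x|$. It suffices to deduce (8) for $w$ from (8) for $|x-i|^{d\beta}w$, where $d$ is a positive integer. Write $Q=J+(z-i)^dQ_1$ with $\deg J<d$. Let $\|Q\|^\beta=\int|Q|^\beta w\,dx$, and let $|J|$ be the largest modulus of the coefficients of $J$. The assumption, applied to $Q_1$, bounds $Q$ on compact sets by $C(\|Q\|+|J|)$.

If $|J|\le C\|Q\|$ failed, there would be a sequence with $|J|=1$ and $\|Q\|\to0$. A subsequence would converge to a nonzero entire function vanishing on $[-\delta,\delta]$. This is impossible, which proves the claim.

(a) Let $v$ be soft. By the claim,

$$|Q(2i)|^\beta\le C\int\frac{|Q(y)|^\beta w(y)}{1+y^2}dy\qquad\text{for all polynomials }Q. \tag{23}$$

Use (17) with $\chi=1$ and $h=(1+x^2)^\beta$. It gives $\mathbb E\sum_jh(x_j)|\ell_j(2i)|^\beta\le C\,\mathbb E\,S$. Since $\sum_j\ell_j(i)=1$, some $j$ satisfies $(1+x_j^2)|\ell_j(i)|\ge1/S$. Moreover,

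$$\Big|\frac{\ell_j(2i)}{\ell_j(i)}\Big|^2=\prod_{k\ne j}\Big(1+\frac3{1+x_k^2}\Big)\ge e^{S-1}.$$

Therefore

$$\mathbb E\big[S^{-\beta}e^{\beta S/2}\big]\le C\,\mathbb E\,S.$$

The function in brackets is convex in $S$. Jensen's inequality bounds $\mathbb E\,S$ away from both zero and infinity.

Conversely, suppose that $\mathbb P(S\le K)\ge c$ for some $K$ and infinitely many $N$. Take a polynomial $Q$ with $\int|Q|^\beta(1+|x|)^{3\beta}w\,dx=1$, and such an $N>\deg Q$. Use (17) with

$$\chi={\bf 1}_{\{S\le K\}},\qquad h=(1+|x|)^{-2}+(1+|x|)^{3\beta}|Q|^\beta.$$

The right side is bounded independently of $Q$ and $N$. Hence there is a configuration of distinct levels with $S\le K$ and $B\le C$. For this configuration, (18) gives

$$|Q(x_j)/P'(x_j)|\le C(1+|x_j|)^{-2}/|P(i)|.$$

By (20), $|s(2i)|\le C$, and so $|s(i)|\le|s(2i)|+S\le C$. The inequality $\log|1+\zeta|\le{\rm Re}\,\zeta+|\zeta|^2/2$ gives

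$$|P(z)/P(i)|\le\exp\big(|z-i|\,|s(i)|+|z-i|^2S/2\big). \tag{24}$$

By the maximum principle, the functions $P(z)/[(z-x_j)P(i)]$ are then bounded on compact sets, uniformly in $j$. Lagrange's formula $Q=\sum_jQ(x_j)\ell_j$ bounds $Q$ on each compact set by a constant independent of $Q$. By the claim, $v$ is soft.

This also verifies the examples after (8). If $\int v^+(1+x^2)^{-1}dx<\infty$, the Poisson inequality for $\log|Q(2i)|$ and Jensen's inequality give (23). We have just shown that (23) bounds $\mathbb E\,S$, which in turn implies softness.

(b) By (a) and Theorem 2, the sequence is tempered and drift-free. Tightness follows from Lemma 1. By Theorem 1(c), convergence need only be proved at $t=0$. At $\beta=2$ it follows from the locally uniform convergence of the Christoffel–Darboux kernels of an indeterminate moment problem [12].

Suppose that $w$ vanishes on a left half-line; the other case is symmetric. The density of the ordered levels is proportional to $\prod_{i<j}(x_j-x_i)_+^\beta\prod_jw(x_j)$, which is log-supermodular. Increasing functions of the levels are therefore positively correlated [17]. Relative to the $N$-level law, the lowest $N$ of $N+1$ levels have density proportional to

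$$\int_{x_N}^\infty\prod_{j\le N}(y-x_j)^\beta\,w(y)\,dy,$$

which is a decreasing function. For each $k$, the vector $(x_1,\dots,x_k)$ thus decreases stochastically with $N$. It is bounded below, so it converges in law. The numbers of levels in bounded sets are tight by (a), and hence $\xi_{N,0}$ converges.

(c) Apply Theorem 1 to the two subsequences that have a common limit at time $t$. As in the proof of Theorem 1(c), their functions $s_{N,t}$ have a common limit, and therefore so do their functions $s_{N,0}$. It remains to recover $w$ from this last limit. We use its conditional laws, as in the Gibbs description of log-gases [18].

By (24) and Vitali's theorem, $P/P(i)$ converges jointly with $s_{N,0}$ to an entire function determined by $s$. Take an interval $I=(-r,r)$ whose endpoints are almost surely not zeros of that function. Choose $r$ so large that both weights have positive mass on $I$. Divide out the $n$ zeros in $I$, and call the quotient $P_{\rm out}$, normalized to equal one at $i$.

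Given $n$ and $P_{\rm out}$, the levels in $I$ have density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\prod_{j=1}^n|P_{\rm out}(x_j)|^\beta\,w(x_j). \tag{25}$$

This holds at finite $N$. It passes to the limit because the normalized measure (25) depends continuously on $P_{\rm out}$.

By (a), uniform integrability and $b=0$, the limit satisfies $\mathbb E\int(1+x^2)^{-1}d\xi>0$. So $n\ge1$ with positive probability when $r$ is large. The conditional laws (25) for $w$ and $\tilde w$ coincide, which forces the two weights to be proportional almost everywhere on $I$. Letting $r\to\infty$ completes the proof. ∎

To conclude, Eq. (6) connects the statistics of a tempered spectrum at any two finite perturbation strengths, for every $\beta>0$ and in both directions. Under soft confinement, the perturbed spectrum retains the entire potential, up to an additive constant, however large the fixed strength is. Reference [3] also asks whether different critical ensembles share their parametric statistics. For tempered drift-free ensembles with linear unfolding, Theorem 1 reduces this to a static question: their limiting statistics agree at one strength exactly when they agree without the perturbation. We have not verified these hypotheses for power-law banded matrices, and we do not treat nonlinear unfolding. We have also not proved that the soft thermodynamic limit is unique on the whole line when $\beta\ne2$. Theorem 3(c) holds for every limit point and does not need that uniqueness.

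---

**References**

[1] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[2] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[3] E. Kanzieper, *Parametric level statistics in random matrix theory: Exact solution*, arXiv:cond-mat/9904043.

[4] G. Hackenbroich and H. A. Weidenmüller, Phys. Rev. Lett. **74**, 4118 (1995).

[5] T. Claeys, A. B. J. Kuijlaars, and D. Wang, arXiv:1505.00610.

[6] K. A. Muttalib, Y. Chen, M. E. H. Ismail, and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993); K. A. Muttalib, Y. Chen, and M. E. H. Ismail, arXiv:cond-mat/0112386; T. Claeys, I. Krasovsky, and O. Minakov, arXiv:2209.07253.

[7] B. Eichinger, M. Lukić, and B. Simanek, arXiv:2108.01629.

[8] M. Katori and H. Tanemura, Commun. Math. Phys. **293**, 469 (2010); L.-C. Tsai, Probab. Theory Relat. Fields **166**, 801 (2016).

[9] T. Assiotis and F. Li, arXiv:2609.26386.

[10] E. Cépa and D. Lépingle, Probab. Theory Relat. Fields **107**, 429 (1997).

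[11] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[12] N. I. Akhiezer, *The Classical Moment Problem* (Oliver and Boyd, Edinburgh, 1965).

[13] R. P. Stanley, Adv. Math. **77**, 76 (1989).

[14] P. D. Lax, Commun. Pure Appl. Math. **6**, 231 (1953).

[15] S. Sheffield, *Random Surfaces*, Astérisque **304** (2005).

[16] R. B. Griffiths, J. Math. Phys. **8**, 478 (1967); D. G. Kelly and S. Sherman, J. Math. Phys. **9**, 466 (1968).

[17] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[18] D. Dereudre, A. Hardy, T. Leblé, and M. Maïda, Commun. Pure Appl. Math. **74**, 172 (2021).
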